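\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}

\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bxm}{\bar x_m}
\newcommand{\hg}{\hat\gamma}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\fit}[1]{\langle #1\rangle_m}
\newcommand{\uh}{\underline h}
\newcommand{\uf}{\underline f}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}

\title{\bf Expected Shortfall Regression via Optimization:\\ A Short Proof of the Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

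\begin{document}
\maketitle

\begin{abstract}
Expected shortfall regression describes how a tail average of the response depends on covariates. The i-Rock estimator of Li, Zhang and He (2026) fits this model by running a quantile regression on initial estimates of the expected shortfall curves. Their main result is that the estimator is asymptotically a weighted least squares fit, and that it is asymptotically normal for a binned locally linear initial estimator. We give a short and elementary proof. It rests on a deterministic bound: if monotone curves are within $\eta$ of straight lines near the target level, then their i-Rock fit is within $O(\eta)$ of a weighted least squares fit. No limit theory for inverse processes, expansion of the loss or covering argument is needed. Because the slopes of the lines may be chosen freely, the proof also removes the restriction to piecewise linear models, or to smooth models with at most three covariates, from the normality result.
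\end{abstract}

\section{Introduction}

The expected shortfall (ES) is the mean of an outcome beyond one of its quantiles. Let $Y$ be a response and $X=(1,\tilde X^T)^T\in\mathbb R^{p+1}$ a covariate vector. Suppose that $Y$ given $X=x$ has a continuous distribution function, with $s$-th quantile $q(s,x)$. The conditional ES at level $s$ is
\begin{equation}\label{eq:ES}
v(s,x)=E\{Y\mid Y\ge q(s,x),X=x\}=\frac1{1-s}\int_s^1q(\alpha,x)\dd\alpha .
\end{equation}
We work throughout under the linear ES regression model at one fixed level $\tau\in(0,1)$,
\begin{equation}\label{eq:model}
v(\tau,x)=x^T\beta .
\end{equation}

Many estimators of $\beta$ pair \eqref{eq:model} with a parametric quantile model, fitted either jointly \citep{DB19} or in a first step \citep{Bar20}. The i-Rock approach of \citet{LZH26}, hereafter LZH, needs no such model. Its main theoretical result is the asymptotic linearization in their Theorem 4.1, which their Theorem 4.2 turns into asymptotic normality for a concrete initial estimator. Their Theorems 2.1 and 3.1 treat the population problem and discrete covariates. The only proofs that we know are those of LZH, and they draw on two lines of earlier work.

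The first line concerns minimizers of convex criteria. LZH split the loss into three terms by the identity of \citet{Kni98}, prove a Bahadur-type equicontinuity property for the inverses of the estimated ES curves, deduce a quadratic approximation of the loss, and apply an argmin theorem of \citet{HP93}. For discrete covariates they argue separately, through a Donsker theorem and the functional delta method. We keep one classical idea from this line, explained in \citet{HP93}: the minimizer of a convex function can be located by inspecting a single sphere. The link between quantile regression and density-weighted least squares is also well known; see \citet{ACF06} for a population version.

The second line concerns nonparametric ES estimation with an orthogonalized response \citep{Bar20,Olm21}. In particular, Theorem 2 of \citet{Olm21} expands a locally linear ES estimator in the quantile level at a fixed covariate value. The i-Rock estimator requires such control over a growing number of bins and a continuum of levels. LZH obtain it from three propositions, supported by six claims and two further lemmas. From their analysis we keep the algebra of locally linear weights, a Taylor bound for the binning bias, and the use of truncation \citep{MS82} with Bernstein's inequality.

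This paper proves all four theorems without using any result of LZH. The contributions are the following.
\begin{enumerate}
\item We replace the analysis of the loss and of the inverse processes by one deterministic inequality, whose proof takes two paragraphs. It serves both discrete and continuous covariates.
\item We expand the orthogonalized response once, at the fixed point $(\tau,q(\tau,X))$. Apart from a term that is negligible by assumption, the random averages to be bounded do not depend on the level. Uniformity in the level is then automatic.
\item We show that asymptotic normality holds without Condition G-A2 of LZH, which requires either piecewise linear ES functions at levels near $\tau$, or $p<4$ together with second-order smoothness.
\end{enumerate}

Section~\ref{sec:opt} presents the deterministic bound. Sections~\ref{sec:disc} and~\ref{sec:cont} apply it to discrete and continuous covariates, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:opt}--\ref{app:cont}, and Appendix~\ref{app:mono} discusses the monotonicity assumption. Theorems and conditions carry the same labels as in LZH.

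\section{The i-Rock loss and weighted least squares}\label{sec:opt}

Let $\rho_\tau(w)=w(\tau-\ind\{w<0\})$ be the check loss, and write $y^+=\max(y,0)$. Define
\[
\zeta(x)=v(\tau,x)-q(\tau,x),\qquad \xi=\frac{\{Y-q(\tau,X)\}^+}{1-\tau}-\zeta(X).
\]
Conditioning on the tail event gives $E(\xi\mid X)=0$ and $E(\xi^2\mid X=x)=\sigma_\tau^2(x)$, where
\[
(1-\tau)\sigma^2_\tau(x)=\mathrm{var}\{Y\mid Y\ge q(\tau,x),X=x\}+\tau\zeta^2(x).
\]
The limit theorems involve the matrices
\begin{equation}\label{eq:D1}
D_1=E\{XX^T/\zeta(X)\},\qquad \Omega_1=E\{\sigma^2_\tau(X)XX^T/\zeta^2(X)\}.
\end{equation}
The approach starts from the following identification result. As LZH do, we center the loss so that the lower tail of $Y$ needs no moment condition.

\begin{theorem}\label{thm:id}
If $D_1$ is positive definite, then $\beta$ is the only minimizer of
\[
L(u)=E\int_0^1\left[\rho_\tau\{v(s,X)-X^Tu\}-\rho_\tau\{v(s,X)-X^T\beta\}\right]\dd s .
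\]
\end{theorem}

The sample versions of this loss have the form
\begin{equation}\label{eq:loss}
L_n(u)=\sum_{m=1}^M\gamma_m\int_0^1\left[\rho_\tau\{V_m(s)-x_m^Tu\}-\rho_\tau\{V_m(s)\}\right]\dd s,
\end{equation}
with design points $x_m$, weights $\gamma_m$ and curves $V_m:(0,1)\to\mathbb R$. The subtracted term does not involve $u$, and it makes $L_n$ finite and Lipschitz. Our main tool is a non-random statement about \eqref{eq:loss}.

\begin{proposition}\label{prop:det}
Let $\|x_m\|\le K$, $\gamma_m\ge0$, $a_m>0$, $\eta>0$ and $0<b<\min(\tau,1-\tau)$. Suppose that each $V_m$ is non-decreasing and, for some $y_m\in\mathbb R$,
\begin{equation}\label{eq:tube}
|V_m(\tau+t)-y_m-a_mt|\le\eta\qquad\text{for }|t|\le b .
\end{equation}
Suppose that $H=\sum_m\gamma_mx_mx_m^T/a_m$ has smallest eigenvalue $\lambda>0$, and put
\[
\tilde\beta=H^{-1}\sum_m\frac{\gamma_mx_my_m}{a_m},\qquad R=\frac{2K\eta}{\lambda}\sum_m\frac{\gamma_m}{a_m}.
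\]
If
\begin{equation}\label{eq:room}
|y_m-x_m^T\tilde\beta|+KR+\eta<a_mb\qquad\text{for every }m,
\end{equation}
then $L_n$ attains its minimum, and every minimizer $\hat\beta$ satisfies $\|\hat\beta-\tilde\beta\|\le R$.
\end{proposition}

The reason is that a subgradient of $L_n$ at $u$ depends only on the levels at which the curves cross the heights $x_m^Tu$. For straight lines these levels are affine in $u$, so the first-order condition is the normal equation of least squares with weights $\gamma_m/a_m$. A vertical error $\eta$ moves a crossing by at most $\eta/a_m$. We use the bound in the following form.

\begin{corollary}\label{cor:sto}
Let the ingredients of \eqref{eq:loss} be random and depend on $n$, and let $c_m,e_m$ be random numbers. Suppose that, with probability tending to one, $V_m$ is non-decreasing, $\gamma_m\ge0$, $\|x_m\|\le K$ and $c_m\ge c$ for all $m$, where $K$ and $c$ are positive constants. Suppose that $\sum_m\gamma_m=\Op(1)$, and that $D_n=\sum_m\gamma_mx_mx_m^T/c_m$ converges in probability to a positive definite matrix. If a non-random sequence $n^{-1/2}\le b_n\to0$ satisfies $\max_m|e_m|=\op(b_n)$ and
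\begin{equation}\label{eq:affine}
V_m(\tau+t)=x_m^T\beta+e_m+\frac{c_mt}{1-\tau}+\op(n^{-1/2})\quad\text{uniformly in $m$ and $|t|\le b_n$},
\end{equation}
then any minimizer $\hat\beta$ of $L_n$ satisfies
\[
\hat\beta-\beta=D_n^{-1}\sum_m\frac{\gamma_mx_me_m}{c_m}+\op(n^{-1/2}).
\]
\end{corollary}

Each limit theorem below is proved by checking \eqref{eq:affine}.

\section{The i-Rock estimator with discrete covariates}\label{sec:disc}

Fix design points $x_1,\dots,x_M$. At each $x_m$ we observe an i.i.d.\ sample $Y_{m1},\dots,Y_{mN}$ of size $N=n/M$, independently across $m$. Let $\hat q_m(s)$ be its $\lceil Ns\rceil$-th order statistic, let $\hat v_m(s)$ be the mean of the observations that are at least $\hat q_m(s)$, and put $\hat h_m(z)=\inf\{s:\hat v_m(s)\ge z\}$. The estimator $\hat\beta$ minimizes \eqref{eq:loss} with $V_m=\hat v_m$ and $\gamma_m=1/M$. This is the form of the estimator that LZH analyze in their Appendix C. In this section, the expectations in \eqref{eq:D1} are averages over the design points.

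\begin{cond}{R-Y1}
Each $Y_{m1}$ has a continuous distribution function, and has a continuous positive density in a neighborhood of $q(\tau,x_m)$.
\end{cond}
\begin{cond}{R-Y2}
Each $Y_{m1}^+$ has a finite second moment.
\end{cond}

\begin{theorem}\label{thm:disc}
If Conditions R-Y1 and R-Y2 hold and $D_1$ is positive definite, then
\[
(1-\tau)D_1(\hat\beta-\beta)=\frac1M\sum_mx_m\{\tau-\hat h_m(x_m^T\beta)\}+\op(n^{-1/2}),
\]
and $\sqrt n(\hat\beta-\beta)\cd\mathrm N(0,D_1^{-1}\Omega_1D_1^{-1})$.
\end{theorem}

The proof needs no weak convergence of processes. It evaluates each empirical distribution function at only three non-random points.

\section{The i-Rock estimator with continuous covariates}\label{sec:cont}

Now let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Split the covariate space $\mathcal X$ into non-random bins $A_1,\dots,A_M$, which may change with $n$. Let $\bxm=(1,\tilde x_m^T)^T\in\mathcal X$ be the centroid of $A_m$, and let $\hat\pi_m$ be the fraction of the sample in $A_m$. Volumes, densities and balls always refer to the $p$ coordinates other than the intercept. Given initial estimators $\hat v(s,\bxm)$ and weights $\hg_m$, the i-Rock estimator $\hat\beta$ is any minimizer of \eqref{eq:loss} with
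\[
x_m=\bxm,\qquad \gamma_m=\hg_m,\qquad V_m=\hat v(\cdot,\bxm).
\]

\subsection{Asymptotic linearization}

We use the conditions of LZH, leaving out the clauses that we do not need. The monotonicity clause of their Condition G-V1 is listed separately as G-M.

\begin{cond}{G-X}
The set $\mathcal X$ is bounded, the density $f_X$ lies between two positive constants on $\mathcal X$, and $D_1$ is positive definite.
\end{cond}
\begin{cond}{G-Y1}
For positive constants $\uf,\bar f,\varepsilon_0$, the conditional density satisfies $\uf\le f_{Y\mid X}(y;x)\le\bar f$ whenever $x\in\mathcal X$ and $|y-q(\tau,x)|\le\varepsilon_0$.
\end{cond}
\begin{cond}{G-Y2}
The function $q(\tau,\cdot)$ is Lipschitz on $\mathcal X$.
\end{cond}
\begin{cond}{G-M}
With probability tending to one, all the curves $\hat v(\cdot,\bxm)$ are non-decreasing.
\end{cond}
\begin{cond}{G-V1}
Write $e_m(s)=\hat v(s,\bxm)-v(s,\bxm)$. There is a sequence $r_n=o(n^{-1/4})$ such that, for each $B>0$, uniformly in $m$ and $|s-\tau|\le B(r_n+n^{-1/2})$,
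\[
\text{(i)}\ \ e_m(s)=\Op(r_n),\qquad\qquad\text{(ii)}\ \ e_m(s)-e_m(\tau)=\op(n^{-1/2}).
\]
\end{cond}
\begin{cond}{G-V2}
$\sum_m\hg_m\bxm e_m(\tau)/\zeta(\bxm)=\Op(n^{-1/2})$.
\end{cond}

\begin{theorem}\label{thm:lin}
Assume Conditions G-X, G-Y1, G-Y2, G-M, G-V1 and G-V2. If $\max_m\mathrm{diam}(A_m)\to0$ and $\max_m|\hg_m/\hat\pi_m-1|=\op(1)$, then
\begin{equation}\label{eq:lin}
\hat\beta-\beta=D_1^{-1}\sum_{m=1}^M\frac{\hg_m\bxm\{\hat v(\tau,\bxm)-v(\tau,\bxm)\}}{v(\tau,\bxm)-q(\tau,\bxm)}+\op(n^{-1/2}),
\end{equation}
and hence $\hat\beta-\beta=\Op(n^{-1/2})$.
\end{theorem}

Theorem~\ref{thm:lin} is almost a restatement of Corollary~\ref{cor:sto}. On a window of width $o(n^{-1/4})$ the true curve is straight up to $o(n^{-1/2})$, and Condition G-V1 says that the estimated curve is a vertical shift of it to the same accuracy.

\subsection{Asymptotic normality}

Given a quantile estimator $\hat q(s,x)$, form the orthogonalized responses
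\[
\hat Z_i(s)=\hat q(s,X_i)+\frac{\{Y_i-\hat q(s,X_i)\}^+}{1-s}.
\]
For numbers $U_1,\dots,U_n$, let $\fit U$ be the intercept in the least squares regression of $U_i$ on $\tilde X_i-\tilde x_m$ over the observations in $A_m$. Let $S_{1m}$ and $S_{2m}$ be the sums of $n^{-1}(\tilde X_i-\tilde x_m)$ and $n^{-1}(\tilde X_i-\tilde x_m)(\tilde X_i-\tilde x_m)^T$ over those observations. The initial estimator and the weights of LZH are
\begin{equation}\label{eq:init}
\hat v(s,\bxm)=\fit{\hat Z(s)},\qquad \hg_m=\hat\pi_m-S_{1m}^TS_{2m}^{-1}S_{1m}.
\end{equation}
Put $\bar h_m=\sup_{x\in A_m}\|x-\bxm\|$, $\bar h=\max_m\bar h_m$ and $\uh=\min_m\inf_{x\notin A_m}\|x-\bxm\|$. Thus $A_m$ contains the open ball of radius $\uh$ about its centroid.

\begin{cond}{G-Y1$'$}
Condition G-Y1 holds, $f_{Y\mid X}(y;x)$ is Lipschitz in $y$ uniformly in $x$, and $\sup_xE\{(Y^+)^{2+\delta_0}\mid X=x\}<\infty$ for some $\delta_0>0$.
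\end{cond}
\begin{cond}{G-A1}
We have $\bar h\to0$, $\liminf\uh/\bar h>0$ and $n^{a}\uh^p/\log n\to\infty$, where $a=\min\{1/2,\,1-2/(2+\delta_0)-\varepsilon_1\}>0$ for some $\varepsilon_1>0$.
\end{cond}
\begin{cond}{G-A2}
One of the following holds. (i) We have $p<4$ and $\bar h^{4-p}\log n\to0$, and for $s$ near $\tau$ the function $v(s,\cdot)$ has a continuous Hessian that differs from that of $v(\tau,\cdot)$ by $O(|s-\tau|)$, uniformly in $x$.\footnote{As in the Taylor expansion of LZH, this is understood to hold along the segments from $\bxm$ to the points of $A_m$.} (ii) For some $\varepsilon_2>0$ and all large $n$, $v(s,\cdot)$ is linear on each bin whenever $|s-\tau|\le\varepsilon_2n^{-1/4}$.
\end{cond}
\begin{cond}{G-Q}
For $X_i\in A_m$, put $\tilde z_i=(\tilde X_i-\tilde x_m)/\bar h_m$, $z_i=(1,\tilde z_i^T)^T$ and
\[
G_i(s)=\{\hat q(s,X_i)-q(s,X_i)\}\,[s-\ind\{Y_i\le q(s,X_i)\}].
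\]
For some $g_n=o(n^{-1/4})$, uniformly in $x$, $m$ and $|s-\tau|\le n^{-1/4}$,
\[
\text{(i)}\ \ \hat q(s,x)-q(s,x)=\Op(g_n),\qquad\text{(ii)}\ \ \frac1{n\hat\pi_m}\sum_{X_i\in A_m}z_iG_i(s)=\op(n^{-1/2}).
\]
\end{cond}

\begin{theorem}\label{thm:clt}
Assume Conditions G-X, G-Y1$'$, G-Y2, G-A1 and G-Q, and use \eqref{eq:init}.
\begin{enumerate}
\item[(a)] Conditions G-V1(i) and G-V2 hold. Under Condition G-A2, so does G-V1(ii).
\item[(b)] Under Condition G-M, with or without G-A2, the representation \eqref{eq:lin} holds, and
\[
\sqrt n(\hat\beta-\beta)=D_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\frac{X_i\xi_i}{\zeta(X_i)}+\op(1)\cd\mathrm N(0,D_1^{-1}\Omega_1D_1^{-1}).
\]
\end{enumerate}
\end{theorem}

Condition G-M is not a new restriction. Although the statement of Theorem 4.2 in LZH does not list it, their proof in Appendix D.4 explicitly takes monotonicity as an assumption. Appendix~\ref{app:mono} shows that the conclusion can fail without it, and that it can always be enforced.

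Condition G-A2 makes the slope of $\hat v(\cdot,\bxm)$ match the true slope $\zeta(\bxm)/(1-\tau)$ with high accuracy. Corollary~\ref{cor:sto} does not ask for the true slope. We apply it with $c_m=\fit{\zeta(X)}$, which corresponds to the slope that the estimated curve actually has. The binning bias then enters only through the least squares weights, where an error of order $o(1)$ is harmless.

\section{Conclusions and discussions}\label{sec:concl}

The limit theory of the i-Rock estimator reduces to one property of the initial curves: they are nearly straight close to $\tau$. Proposition~\ref{prop:det} converts this property into an error bound that does not involve the number of bins, and it identifies the implicit weights of the method as reciprocal slopes. The probability theory that remains consists of the inequalities of Markov, Chebyshev and Bernstein, the law of large numbers and the i.i.d.\ central limit theorem. We have kept the high-level Condition G-Q as LZH formulate it, and we have not revisited their results on optimal weighting. The same reduction is available for any other initial estimator that satisfies the hypotheses of Corollary~\ref{cor:sto}.

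\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:opt}}\label{app:opt}

We use the subgradient inequality of the check loss,
\begin{equation}\label{eq:sub}
\rho_\tau(w-z)-\rho_\tau(w)\ge z(\ind\{w<0\}-\tau),
\end{equation}
which is strict when $w$ lies strictly between $0$ and $z$.

\subsection{Proof of Theorem \ref{thm:id}}

The conditional distribution has no atoms, so $q(\cdot,x)$ is strictly increasing. By \eqref{eq:ES} and \eqref{eq:model}, $w(s)=v(s,X)-X^T\beta$ is then continuous, strictly increasing and zero at $\tau$. Apply \eqref{eq:sub} with $w=w(s)$ and $z=X^T(u-\beta)$, and integrate over $s$. The right side integrates to zero, and if $z\ne0$ the inequality is strict on an interval. For $u\ne\beta$, positive definiteness of $D_1$ gives $\Pr(z\ne0)>0$. Hence $L(u)>0=L(\beta)$.\qed

\subsection{Proof of Proposition \ref{prop:det}}

Fix $u$ with $\|u-\tilde\beta\|=R$, and put $t_m=(x_m^Tu-y_m)/a_m$. By \eqref{eq:room}, the two points $t_m\pm\eta/a_m$ lie in $(-b,b)$. By \eqref{eq:tube}, the difference $V_m(\tau+t)-x_m^Tu$ is negative for $-b\le t<t_m-\eta/a_m$ and positive for $t_m+\eta/a_m<t\le b$. Monotonicity preserves these signs beyond $\pm b$. Therefore
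\begin{equation}\label{eq:cross}
\ell_m:=\int_0^1\ind\{V_m(s)<x_m^Tu\}\dd s\qquad\text{satisfies}\qquad|\ell_m-\tau-t_m|\le\eta/a_m .
\end{equation}

Put $g=\sum_m\gamma_mx_m(\ell_m-\tau)$. By \eqref{eq:sub}, $L_n(u')-L_n(u)\ge(u'-u)^Tg$ for every $u'$. Since $\sum_m\gamma_mx_mt_m=H(u-\tilde\beta)$, \eqref{eq:cross} gives
\[
(u-\tilde\beta)^Tg\ \ge\ \lambda R^2-RK\eta\sum_m\gamma_m/a_m\ =\ \lambda R^2/2\ >\ 0 .
\]
Hence $L_n\{u+\theta(u-\tilde\beta)\}>L_n(u)$ for all $\theta>0$. So every point outside the closed ball of radius $R$ about $\tilde\beta$ has a larger loss than some point on its boundary. As $L_n$ is continuous and the ball is compact, the result follows.\qed

\subsection{Proof of Corollary \ref{cor:sto}}

Apply Proposition~\ref{prop:det} with $y_m=x_m^T\beta+e_m$, $a_m=c_m/(1-\tau)$ and $b=b_n$. Let $\eta$ be $1/n$ plus the supremum of the absolute remainder in \eqref{eq:affine}. Then $R=\Op(\eta)=\op(n^{-1/2})$, and
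\[
\tilde\beta-\beta=D_n^{-1}\sum_m\gamma_mx_me_m/c_m=\Op(\max_m|e_m|)=\op(b_n).
\]
The left side of \eqref{eq:room} is thus $\op(b_n)$ uniformly in $m$, while the right side is at least $cb_n$. So \eqref{eq:room} holds with probability tending to one, and $\hat\beta-\tilde\beta=\op(n^{-1/2})$.\qed

\section{Proofs for Section \ref{sec:disc}}\label{app:disc}

\subsection{An identity for the orthogonalized response}

Write $q=q(\tau,X)$ and $s=\tau+t$. For any real $\Delta$,
\[
(Y-q-\Delta)^+=(Y-q)^+-\Delta\ind\{Y>q\}+\omega,\qquad 0\le\omega\le|\Delta|\,\ind\{|Y-q|\le|\Delta|\},
\]
because $y\mapsto y^+$ is convex and linear on each side of zero, with slopes $0$ and $1$. Substituting $(Y-q)^+=(1-s+t)\{\zeta(X)+\xi\}$ and $q+\zeta(X)=X^T\beta$ gives
\begin{equation}\label{eq:key}
q+\Delta+\frac{(Y-q-\Delta)^+}{1-s}=X^T\beta+\xi+\frac{t\{\zeta(X)+\xi\}-\Delta(s-\ind\{Y\le q\})+\omega}{1-s}.
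\end{equation}
This holds pointwise, so $\Delta$ may depend on the data. We use it for both types of covariates.

\subsection{Proof of Theorem \ref{thm:disc}}

Fix $m$ and write $q=q(\tau,x_m)$. Let $F$ and $\hat F$ be the true and empirical distribution functions at $x_m$, and let $\bar\xi_m=\Op(n^{-1/2})$ be the sample mean of $\xi$ there. Put $b_n=n^{-1/3}$ and $d_n=2b_n/\uf$, where $\uf>0$ bounds the density from below near $q$. For large $n$, $F(q-d_n)\le\tau-2b_n$ and $F(q+d_n)\ge\tau+2b_n$. By Chebyshev's inequality, $\hat F-F=\Op(n^{-1/2})$ at $q$ and at $q\pm d_n$. It follows that, uniformly in $|t|\le b_n$,
\[
s-\hat F(q)=\Op(b_n),\qquad \hat F(q+d_n)-\hat F(q-d_n)=\Op(b_n),
\]
and that $\sup_{|t|\le b_n}|\hat q_m(s)-q|\le d_n$ with probability tending to one.

Average \eqref{eq:key} over the sample with $\Delta=\hat q_m(s)-q$. The bounds above give
\[
\hat q_m(s)+\frac{\sum_j\{Y_{mj}-\hat q_m(s)\}^+}{N(1-s)}=x_m^T\beta+\bar\xi_m+\frac{\zeta(x_m)t}{1-\tau}+\Op(n^{-2/3}).
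\]
There are almost surely no ties, so the left side becomes $\hat v_m(s)$ when its denominator is replaced by $N-\lceil Ns\rceil+1$. This changes it by $\Op(n^{-1})$. Also $\hat v_m$ is non-decreasing, since raising $s$ removes the smallest terms from a mean. Corollary~\ref{cor:sto} now yields
\[
\hat\beta-\beta=D_1^{-1}\frac1M\sum_m\frac{x_m\bar\xi_m}{\zeta(x_m)}+\op(n^{-1/2}),
\]
and the central limit theorem for the independent means $\bar\xi_m$ gives the normal limit. Finally, the sign argument for \eqref{eq:cross}, applied at $u=\beta$, shows that $\tau-\hat h_m(x_m^T\beta)=(1-\tau)\bar\xi_m/\zeta(x_m)+\op(n^{-1/2})$. This gives the stated representation.\qed

\section{Proofs for Section \ref{sec:cont}}\label{app:cont}

Below, $c$ and $C$ are positive constants that may change from line to line, and $s=\tau+t$.

\subsection{Proof of Theorem \ref{thm:lin}}

The function $\zeta$ is Lipschitz on the bounded set $\mathcal X$, hence bounded. It is bounded away from zero, because $(1-\tau)\zeta(x)=E[\{Y-q(\tau,x)\}^+\mid X=x]\ge\uf\varepsilon_0^2/2$. By G-Y1,
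\begin{equation}\label{eq:qlip}
|q(s,x)-q(\tau,x)|\le|t|/\uf\qquad\text{for }|t|<\uf\varepsilon_0 .
\end{equation}
By \eqref{eq:ES}, $(1-s)\{v(s,x)-v(\tau,x)\}=\int_\tau^s\{v(\tau,x)-q(\alpha,x)\}\dd\alpha$. Hence, uniformly in $x$ as $t\to0$,
\begin{equation}\label{eq:vlin}
v(s,x)=x^T\beta+\frac{\zeta(x)t}{1-\tau}+O(t^2).
\end{equation}

The assumption on the weights implies that they are nonnegative with probability tending to one, and that
\begin{equation}\label{eq:weights}
\sum_m|\hg_m-\hat\pi_m|=\op(1).
\end{equation}
Since $xx^T/\zeta(x)$ is bounded and Lipschitz and the bins shrink, \eqref{eq:weights} and the law of large numbers give
\begin{equation}\label{eq:Dn}
\sum_m\frac{\hg_m\bxm\bxm^T}{\zeta(\bxm)}=\frac1n\sum_{i=1}^n\frac{X_iX_i^T}{\zeta(X_i)}+\op(1)=D_1+\op(1).
\end{equation}

Condition G-V1(ii) holds for each fixed $B$, and therefore along a sequence $B_n\to\infty$ that grows slowly enough. We may also require $b_n:=B_n(r_n+n^{-1/2})=o(n^{-1/4})$. Then $\max_m|e_m(\tau)|=\op(b_n)$ by G-V1(i). Moreover, G-V1(ii) and \eqref{eq:vlin} give \eqref{eq:affine} with $e_m=e_m(\tau)$ and $c_m=\zeta(\bxm)$. Corollary~\ref{cor:sto} yields \eqref{eq:lin} with $D_n$ in place of $D_1$. By \eqref{eq:Dn} and G-V2, exchanging the two matrices costs $\op(n^{-1/2})$.\qed

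\subsection{A lemma on bin averages}

Assume G-X and G-A1, and put
\[
k=2+\delta_0,\qquad r_n=\sqrt{\frac{\log n}{n\uh^p}},\qquad\pi_m=\Pr(X\in A_m),\qquad\Pm U=\frac1{n\pi_m}\sum_{X_i\in A_m}U_i .
\]
We have $c\uh^p\le\pi_m\le C\bar h_m^p$. Together with G-A1, this shows that for large $n$,
\begin{equation}\label{eq:rates}
n^{-1/2}\le r_n=o(n^{-1/4}),\qquad nr_n^k=o(1),\qquad n\pi_mr_n^2\ge c\log n,\qquad M\le n .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $U_i=\phi_n(X_i,Y_i)$, where $\phi_n$ is non-random and $E(|U_i|^k\mid X_i)\le C$. Then
\[
\max_m|\Pm U-E(U\mid X\in A_m)|=\Op(r_n).
\]
\end{lemma}

\begin{proof}
Replace $U_i$ by $U_i\ind\{|U_i|\le1/r_n\}$. This alters the sample with probability at most $Cnr_n^k=o(1)$, and it alters the conditional mean given $X$ by at most $r_nE(U^2\mid X)\le Cr_n$. So we may assume $|U_i|\le1/r_n$.

Bernstein's inequality \citep[Theorem 2.8.4]{Ver18} states that a sum $S$ of independent centered variables, each bounded by $B$ in absolute value, satisfies $\Pr(|S|\ge y)\le2\exp[-y^2/\{2\,\mathrm{var}(S)+2By/3\}]$. Apply it to the centered versions of $U_i\ind\{X_i\in A_m\}$, with $B=2/r_n$, $\mathrm{var}(S)\le Cn\pi_m$ and $y=Tn\pi_mr_n$. The bound is $2\exp\{-n\pi_mr_n^2T^2/(2C+4T/3)\}$, which is at most $2n^{-2}$ for a large constant $T$, by \eqref{eq:rates}. Sum over the $M\le n$ bins.
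\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

All bounds in this proof are uniform in $m$. We apply Lemma~\ref{lem:avg} to vectors and matrices entry by entry.

\paragraph{Step 1: The design.}
Given $X_i\in A_m$, we have $\|\tilde z_i\|\le1$, and $\tilde z_i$ has density at least $c$ on a fixed ball about the origin. The eigenvalues of $E(zz^T\mid X\in A_m)$ therefore lie in a fixed interval $[c,C]$. By Lemma~\ref{lem:avg}, the same is true of all the matrices $\Pm(zz^T)$ on an event that depends only on the covariates and has probability tending to one. We work on this event. There $\hat\pi_m/\pi_m=\Pm1\le C$, and since $\fit U$ is the first entry of $\{\Pm(zz^T)\}^{-1}\Pm(zU)$,
\begin{equation}\label{eq:smoother}
|\fit U|\le C\|\Pm(zU)\|\le C\,\Pm|U|,\qquad\fit{X^Tu}=\bxm^Tu\quad\text{for all }u .
\end{equation}
Eliminating the slope from the normal equations gives
\begin{equation}\label{eq:kappa}
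\hg_m\fit U=\frac1n\sum_{X_i\in A_m}\kappa_iU_i,\qquad\kappa_i=1-(\Pm\tilde z)^T\{\Pm(\tilde z\tilde z^T)\}^{-1}\tilde z_i ,
\end{equation}
where $|\kappa_i-1|\le C\|\Pm\tilde z\|\le C$. By Lemma~\ref{lem:avg},
\[
\frac1n\sum_{i=1}^n|\kappa_i-1|\le C\sum_m\pi_m\|\Pm\tilde z\|\le C\sum_m\left\|\int_{A_m}\frac{\tilde x-\tilde x_m}{\bar h_m}f_X(x)\dd\tilde x\right\|+\Op(r_n).
\]
Let $\varphi$ be continuous with compact support. As $\tilde x_m$ is the centroid, subtracting $\varphi(\bxm)$ from $f_X(x)$ leaves the integral unchanged. The last sum is thus at most $\|f_X-\varphi\|_{L^1}+o(1)$. Such functions $\varphi$ are dense in $L^1$, so
\begin{equation}\label{eq:kappa1}
\frac1n\sum_{i=1}^n|\kappa_i-1|=\op(1).
\end{equation}
Taking $U=1$ in \eqref{eq:kappa} now gives \eqref{eq:weights}, and hence \eqref{eq:Dn}. Also $\hg_m>0$, being a Schur complement in a positive definite matrix.

\paragraph{Step 2: The curves are nearly straight.}
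Choose $b_n=o(n^{-1/4})$ with $r_n+g_n=o(b_n)$, and let $|t|\le b_n$. Put $q_i=q(\tau,X_i)$, $f_i=f_{Y\mid X}(q_i;X_i)$, and
\[
\psi_i=\frac{\tau-\ind\{Y_i\le q_i\}}{f_i},\qquad I_i=\ind\{|Y_i-q_i|\le(1+1/\uf)b_n\}.
\]
Neither variable depends on $t$. We apply \eqref{eq:key} with
\[
\Delta_i=\{\hat q(s,X_i)-q(s,X_i)\}+\{q(s,X_i)-q_i\}.
\]
By G-Q(i), with probability tending to one the first term is at most $b_n$ in absolute value for all $i$ and $t$. By \eqref{eq:qlip}, the second is at most $b_n/\uf$ in absolute value. It equals $t/f_i+O(t^2)$, because the Lipschitz density integrates to $t$ from $q_i$ to $q(s,X_i)$. Consequently $0\le\omega_i\le Cb_nI_i$. The indicators of $Y_i\le q_i$ and $Y_i\le q(s,X_i)$ agree when $I_i=0$, so
\[
\Delta_i(s-\ind\{Y_i\le q_i\})=G_i(s)+t\psi_i+O(b_nI_i+b_n^2).
\]
Identity \eqref{eq:key} therefore becomes
\begin{equation}\label{eq:Z}
\hat Z_i(s)=X_i^T\beta+\xi_i+\frac{\zeta(X_i)t}{1-\tau}+\frac{t(\xi_i-\psi_i)-G_i(s)}{1-s}+O(b_nI_i+b_n^2),
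\end{equation}
with a non-random constant that does not depend on $i$ or $t$.

Given $X_i$, the variables $\xi_i$ and $\psi_i$ have mean zero and bounded $k$-th moments, and $E(I_i\mid X_i)\le Cb_n$. Lemma~\ref{lem:avg} and \eqref{eq:smoother} give
\[
\fit\xi=\Op(r_n),\qquad\fit\psi=\Op(r_n),\qquad\Pm I=\Op(b_n),
\]
while G-Q(ii) and \eqref{eq:smoother} give $\fit{G(s)}=\op(n^{-1/2})$. Apply the linear map $\fit\cdot$ to \eqref{eq:Z}. Since $b_n^2=o(n^{-1/2})$, we obtain, uniformly in $|t|\le b_n$,
\begin{equation}\label{eq:straight}
\hat v(\tau+t,\bxm)=\bxm^T\beta+\fit\xi+\frac{\fit{\zeta(X)}\,t}{1-\tau}+\op(n^{-1/2}).
\end{equation}
Furthermore, $|\fit{\zeta(X)}-\zeta(\bxm)|\le C\bar h$, by \eqref{eq:smoother} and the Lipschitz property of $\zeta$.

\paragraph{Step 3: Aggregation.}
Let $c_m=\fit{\zeta(X)}$ for all $m$, or $c_m=\zeta(\bxm)$ for all $m$. In either case, \eqref{eq:kappa} gives
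\[
\sum_m\frac{\hg_m\bxm\fit\xi}{c_m}=\frac1n\sum_{i=1}^n\left\{\frac{X_i}{\zeta(X_i)}+w_i\right\}\xi_i,\qquad\|w_i\|\le C(|\kappa_i-1|+\bar h),
\]
where the $w_i$ depend only on the covariates. Given the covariates, $n^{-1/2}\sum_iw_i\xi_i$ has second moment at most $Cn^{-1}\sum_i\|w_i\|^2$. This is $\op(1)$, by \eqref{eq:kappa1} and the boundedness of the $\kappa_i$. By Chebyshev's inequality,
\begin{equation}\label{eq:agg}
\sum_m\frac{\hg_m\bxm\fit\xi}{c_m}=\frac1n\sum_{i=1}^n\frac{X_i\xi_i}{\zeta(X_i)}+\op(n^{-1/2}).
\end{equation}
The summands on the right are i.i.d.\ with mean zero and covariance $\Omega_1$.

With the first choice of $c_m$, \eqref{eq:Dn} gives $D_n=D_1+\op(1)$, and \eqref{eq:straight} is \eqref{eq:affine} with $e_m=\fit\xi=\op(b_n)$. Under G-M, Corollary~\ref{cor:sto}, \eqref{eq:agg} and the central limit theorem prove the display in (b). Next, \eqref{eq:straight} at $t=0$ reads $e_m(\tau)=\fit\xi+\op(n^{-1/2})$. So \eqref{eq:agg} with the second choice of $c_m$ proves G-V2, and turns the display in (b) into \eqref{eq:lin}.

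\paragraph{Step 4: Condition G-V1.}
This step is needed only for part (a). Let $|t|\le B(r_n+n^{-1/2})\le2Br_n$, which is below $b_n$ for large $n$. By \eqref{eq:vlin}, \eqref{eq:smoother} and \eqref{eq:straight},
\[
e_m(s)=\fit\xi+J_m(s)+\op(n^{-1/2}),\qquad J_m(s):=\fit{v(s,X)}-v(s,\bxm)=O(|t|).
\]
This proves G-V1(i). For G-V1(ii) it suffices to show $J_m(s)=o(n^{-1/2})$. The map $\fit\cdot$ reproduces linear functions, so $J_m(s)=0$ for large $n$ under G-A2(ii). Under G-A2(i), the Hessian of $v(s,\cdot)$ is $O(|t|)$ because $v(\tau,\cdot)$ is linear. Taylor's theorem at $\bxm$ and \eqref{eq:smoother} then give $|J_m(s)|\le Cr_n\bar h^2\le C(\bar h^{4-p}\log n/n)^{1/2}=o(n^{-1/2})$.\qed

\section{On the monotonicity of the initial curves}\label{app:mono}

Condition G-Q says nothing about levels with $|s-\tau|>n^{-1/4}$, so Theorem~\ref{thm:clt}(b) needs some assumption there. To see this, let $\hat q=q$ for $|s-\tau|\le n^{-1/4}$, and let $\hat q=K_n:=n+\max_i|Y_i|$ at all other levels. Then G-Q holds, but $\hat v(s,\bxm)=K_n$ outside the window. With $u^*=(K_n,0,\dots,0)^T$,
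\[
L_n(u)-L_n(u^*)\ge\left\{(1-2n^{-1/4})\min(\tau,1-\tau)-2n^{-1/4}\right\}\sum_m\hg_m|\bxm^T(u-u^*)| .
\]
By \eqref{eq:Dn}, $\hat\beta=u^*$ with probability tending to one, so the estimator diverges.

On the other hand, monotonicity can be enforced at no asymptotic cost. LZH suggest rearrangement, and the following device is even easier to analyze. Clip each curve $V_m$ to $[-n,n]$, and then replace it by
\[
V_m^{\uparrow}(s)=\sup_{\tau\le\alpha\le s}V_m(\alpha)\quad(s\ge\tau),\qquad V_m^{\uparrow}(s)=\inf_{s\le\alpha\le\tau}V_m(\alpha)\quad(s\le\tau).
\]
The new curve is finite and non-decreasing. It satisfies \eqref{eq:tube} whenever $V_m$ does, because the comparison line is increasing. By \eqref{eq:straight}, the clipping has no effect on $|t|\le b_n$, with probability tending to one. Thus \eqref{eq:straight} holds for the new curves, and Step 3 proves Theorem~\ref{thm:clt}(b) for the resulting estimator without Condition G-M.

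\end{document}
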